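# A DIMENSION FREE BOUND FOR THE MULTINOMIAL UPPER TAIL WITH SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two sided estimate is given for the probability that $q$ cells of a multinomial sample all reach prescribed thresholds. The thresholds are positive integers whose sum is less than the number of trials, and the $q$ cells have total probability less than one. When each threshold is at least its expected count, Flenner, Hewer and Kenney bounded this tail by the exponential of a relative entropy. Their bound can be too large by a factor exponential in $q$. Under the same hypothesis, a strictly smaller upper bound $V$, formed from $q$ Poisson tails and one scalar minimization, is shown to be within a factor $\sqrt2$ of the tail for every number of cells and trials. The infimum of the ratio of the tail to $V$ is found for each $q$; it equals $\sqrt\pi\,(q/(2e))^{q/2}/\Gamma((q+1)/2)$. A relative error estimate and an elementary formula accurate up to a constant per cell are derived as consequences. A second estimate, accurate within $\sqrt6$, requires no comparison between thresholds and expected counts.

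*2020 Mathematics Subject Classification.* Primary: 60E15; Secondary: 62E17, 62H35.

*Key words and phrases.* Multinomial tail, Hoeffding inequality, Poissonization, number of false alarms.

## 1. Introduction.

Detection by the Helmholtz principle ranks a family of $q$ disjoint regions by the probability that chance alone would fill all of them to the observed level. With $M$ samples, region probabilities $p=(p_1,\dots,p_q)$ and observed counts $k=(k_1,\dots,k_q)$, this probability is the multinomial tail $\mathcal M(M,k,p)$. Write $r=k/M$, and let $|\cdot|$ denote the sum of the components. Flenner, Hewer and Kenney [8, Theorem 2.10] proved that if $0<p\le r$ and $|r|<1$, then
$$
\mathcal M(M,k,p)\le U(r,p)=\left(\frac{1-|p|}{1-|r|}\right)^{M-|k|}\prod_{i=1}^q\left(\frac{p_i}{r_i}\right)^{k_i}.\tag{1}
$$
Their algorithm compares families with different values of $q$, so it is desirable to have a bound whose accuracy does not depend on $q$. Three lines of earlier work bear on this problem.

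The first consists of exponential and product inequalities. The bound (1) is an instance of Csiszár's inequality for convex sets [5]. X. Chen [3] obtained it for independent random vectors in a simplex, and Z. Chen and Wang [4] gave Chernoff type orthant bounds for ultra-log-concave distributions. Mallows [17] and Joag-Dev and Proschan [14] bound the tail by the product of its binomial marginals. Section 4.1 shows that (1) and the product bound can both exceed the tail by a factor exponential in $q$.

The second concerns the binomial case $q=1$. The polynomial factor missing from (1) is described asymptotically by Bahadur and Ranga Rao [1], and non-asymptotic estimates were given by McKay [18]. Zhu, Li and Hayashi [22] found elementary upper and lower bounds whose ratio is less than $89/44$ throughout the tail. These are one dimensional results, and a fixed loss in each cell would become an exponential loss in $q$.

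The third is Poissonization. Good [11] applied saddle point methods to the multinomial, Levin [16] expressed its distribution function through truncated Poisson variables, and Butler and Sutton [2] built saddle point approximations on such representations. The closest result to the present one is due to Walzer [21]. For equally likely bins, a common fixed threshold and a fixed number of balls per bin, he determined up to constant factors the probability that every bin reaches the threshold. I am not aware of an earlier estimate that is accurate within an absolute constant simultaneously in $M$, $q$, $k$ and $p$.

This paper supplies such an estimate. Let $n=M-|k|$, and denote the Poisson mass and tail by $P_j(x)=e^{-x}x^j/j!$ and $Q_j(x)=\sum_{l\ge j}P_l(x)$. Under the hypotheses of (1), Theorem 3.1 gives
$$
\frac{V}{\sqrt2}<c_qV\le\mathcal M(M,k,p)\le V,\qquad V=\min_{s>0}\frac{P_n(n)}{P_M(s)}\prod_{i=1}^qQ_{k_i}(sp_i),
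$$
and identifies the best constant $c_q$ for each $q$. Moreover $V<U(r,p)$ at every such parameter value. For $q=1$ the ratio of the two bounds is $1/c_1<1.32$, although $V$, unlike the bounds in [22], uses an incomplete gamma function.

The upper bound is a short Poissonization argument, related to the density ratio bounds of Dümbgen, Samworth and Wellner [7]. The main contribution is the lower bound. It compares a coefficient of a power series with its saddle point bound, as in the capacity inequalities of Gurvits [12], but no factor is lost per variable. The ratio is minimized over all cells at once, and two variational arguments reduce it to a negative binomial series. Reduction to log-affine extremals is a familiar theme for log-concave laws; see Fradelizi and Guédon [10] and Jakimiuk et al. [13].

Section 2 rewrites the problem in terms of power series. Section 3 states and proves the main theorem. Section 4 compares $V$ with the earlier bounds, estimates its relative error, gives an elementary formula, and treats thresholds below the expected counts. Section 5 returns to the numerical example and the number of false alarms of [8]. Two calculus lemmas are proven in the Appendix.

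## 2. Preliminaries.

### 2.1. The Poisson bound.

The following conventions hold throughout. The $k_i$ are positive integers with $n=M-|k|\ge1$, and the $p_i$ are positive with $p_0=1-|p|>0$. The vector $(X_0,\dots,X_q)$ is multinomial with $M$ trials and probabilities $(p_0,\dots,p_q)$. The tail and its first term are
$$
\mathcal M=\mathcal M(M,k,p)=\mathbb P(X_1\ge k_1,\dots,X_q\ge k_q),\qquad
m_q=m_q(M,k,p)=M!\,\frac{p_0^n}{n!}\prod_{i=1}^q\frac{p_i^{k_i}}{k_i!}.
$$
In this notation $U(r,p)=m_q(M,k,p)/m_q(M,k,r)$.

**Definition 2.1.** The Poisson bound at intensity $s>0$ and the optimized Poisson bound are
$$
V(s)=\frac{P_n(n)}{P_M(s)}\prod_{i=1}^qQ_{k_i}(sp_i),\qquad V=\inf_{s>0}V(s).
$$

Two numbers are attached to each cell:
$$
\rho_i=\frac{np_i}{(k_i+1)p_0},\qquad\kappa_i=\frac1{k_i+1}.\tag{2}
$$
The number $\rho_i$ is the factor by which $m_q$ changes when $k_i$ is increased by one. If $p\le r$, then $Mp_i\le k_i$ and $Mp_0\ge n$, so
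$$
\rho_i<\frac{n}{Mp_0}\le1.\tag{3}
$$
For $\rho,\kappa\ge0$ define
$$
A_{\rho,\kappa}(z)=\sum_{j\ge0}\frac{(\rho z)^j}{\prod_{l=0}^{j-1}(1+l\kappa)}.
$$
In particular $A_{\rho,0}(z)=(1-\rho z)^{-1}$. The coefficient of $z^n$ in a series $G$ is written $[z^n]G$.

**Lemma 2.2.** *Let $A_i=A_{\rho_i,\kappa_i}$ with the parameters (2), and let $G(z)=e^{nz}\prod_iA_i(z)$. Then for every $t>0$,*
$$
\mathcal M=m_q\frac{n!}{n^n}[z^n]G,\qquad V(nt/p_0)=m_q\,e^{-n}t^{-n}G(t).\tag{4}
$$

*Proof.* Let $j_0+\dots+j_q=n$. The probability of the outcome $(j_0,k_1+j_1,\dots,k_q+j_q)$, divided by $m_q$, is
$$
\frac{n!}{n^n}\cdot\frac{n^{j_0}}{j_0!}\prod_{i=1}^q\frac{(np_i/p_0)^{j_i}}{(k_i+1)\cdots(k_i+j_i)}.
$$
Summation gives the first identity. For $s=nt/p_0$,
$$
Q_{k_i}(sp_i)=P_{k_i}(sp_i)A_i(t),\qquad m_q=\frac{P_n(nt)}{P_M(s)}\prod_iP_{k_i}(sp_i).
$$
Since $P_n(n)/P_n(nt)=e^{nt-n}t^{-n}$, the second identity follows. ∎

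**Lemma 2.3.** *Let $s>0$. Let $\Lambda_1,\dots,\Lambda_q$ be independent, where $\Lambda_i$ has density proportional to $e^u(sp_i-u)^{k_i-1}$ on $(0,sp_i)$, and put $\Lambda=sp_0+\sum_i\Lambda_i$. Then*
$$
\frac{\mathcal M}{V(s)}=\frac{\mathbb E P_n(\Lambda)}{P_n(n)}\le1.\tag{5}
$$

*Proof.* Let $B_i$ have density $k_i(1-x)^{k_i-1}$ on $(0,1)$. Its $j$th moment is $j!/((k_i+1)\cdots(k_i+j))$, and therefore
$$
A_i(z)=\mathbb E\exp(np_iB_iz/p_0).\tag{6}
$$
With $t=sp_0/n$, this gives $A_i(tz)/A_i(t)=\mathbb Ee^{\Lambda_i(z-1)}$ and $G(tz)/G(t)=\mathbb Ee^{\Lambda(z-1)}$. Comparing coefficients yields $t^n[z^n]G/G(t)=\mathbb EP_n(\Lambda)$, and the identity follows from (4). The inequality holds because $P_n(x)$ is largest at $x=n$. ∎

### 2.2. The coefficient ratio.

Fix $n\ge1$. A power series $A$ will be called *admissible* if it has nonnegative coefficients, converges for $|z|<1$, and satisfies $A(0)=1$. Admissible series are given the topology of locally uniform convergence in the unit disc.

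**Definition 2.4.** For an admissible $A$, put $G(z)=e^{nz}A(z)$. The coefficient ratio of $A$ is
$$
\Phi(A)=\sup_{0<t<1}\frac{t^n[z^n]G}{P_n(n)\,G(t)}.
$$

As a supremum of continuous functionals, $\Phi$ is lower semicontinuous. Also $\Phi(1)=1$.

If $A$ is not constant, then $tA'(t)/A(t)$ is positive and increasing, since its derivative with respect to $\log t$ is a variance. Hence $tG'(t)/G(t)$ increases strictly on $(0,1)$ from zero to a limit greater than $n$. The supremum is attained at the unique solution $t\in(0,1)$ of
$$
nt+\frac{tA'(t)}{A(t)}=n,\tag{7}
$$
which will be called the *saddle point* of $A$. Strict monotonicity shows that the saddle point, and with it $\Phi$, is continuous at every nonconstant $A$.

At the saddle point, $w_j=t^j[z^j]G/G(t)$ is a probability distribution with mean $n$, and $\Phi(A)=w_n/P_n(n)$. Set $w_j=0$ for $j<0$.

For the entire function $G$ of Lemma 2.2, $t^{-n}G(t)$ is increasing on $t\ge1$. Thus $V$ is attained at $s=nt/p_0$ with $t$ given by (7), and
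$$
\mathcal M/V=\Phi(A_1\cdots A_q).\tag{8}
$$

**Lemma 2.5.** *Let $A^\eta$, $0\le\eta\le\eta_0$, be admissible series such that $A^\eta(z)$ and $\partial_\eta A^\eta(z)$ are jointly continuous in $\eta$ and $z$ for $|z|<1$. Suppose $A^0$ is not constant and has saddle point $t$. Put $G^\eta=e^{nz}A^\eta$, $G=G^0$ and $\dot G=\partial_\eta G^\eta|_{\eta=0}$. Then*
$$
\frac{d}{d\eta}\log\Phi(A^\eta)\Big|_{\eta=0+}=\frac{[z^n]\dot G}{[z^n]G}-\frac{\dot G(t)}{G(t)}.\tag{9}
$$

*Proof.* The function $\varphi_\eta(x)=\log\big(x^n[z^n]G^\eta/G^\eta(x)\big)$ is maximized at the saddle point $t_\eta$ of $A^\eta$. Therefore
$$
\varphi_\eta(t)-\varphi_0(t)\le\log\Phi(A^\eta)-\log\Phi(A^0)\le\varphi_\eta(t_\eta)-\varphi_0(t_\eta).
$$
Divide by $\eta$. Since $t_\eta\to t$ and $\partial_\eta\varphi_\eta(x)$ is jointly continuous, both outer terms tend to the right side of (9). ∎

### 2.3. Log-concavity and unimodality.

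Convolution preserves log-concavity, both for densities and for sequences without internal zeros. Three further published results will be used. Only the first is needed for the main theorem.

**(F1)** (Steutel and van Harn [20].) Let $F$ be a probability generating function with $F(0)>0$. If the coefficients of $F'/F$ are nonnegative and nonincreasing, then the distribution is discrete self-decomposable and hence unimodal.

**(F2)** (Karlin, Proschan and Barlow [15].) A nonnegative random variable $Y$ with a log-concave density satisfies $\operatorname{Var}Y\le(\mathbb EY)^2$.

**(F3)** (Fradelizi [9].) A log-concave probability density $f$ with mean $\mu$ and variance $\sigma^2$ satisfies $1/\sqrt{12}\le\sigma f(\mu)\le1/\sqrt2$.

## 3. The two sided bound.

Put $c_0=1$, and for real $\alpha>0$ define
$$
c_\alpha=\frac{\sqrt\pi}{\Gamma\!\left(\frac{\alpha+1}2\right)}\left(\frac{\alpha}{2e}\right)^{\alpha/2}.
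$$
Thus $c_1=\sqrt{\pi/(2e)}=0.760\ldots$ and $c_2=2/e=0.735\ldots$. Lemma A.1 shows that $c_\alpha$ decreases strictly to $1/\sqrt2$.

**Theorem 3.1.** *Suppose $np_i\le(k_i+1)p_0$ for $i=1,\dots,q$, which holds in particular when $p\le r$. Then*
$$
\frac V{\sqrt2}<c_qV\le\mathcal M(M,k,p)\le V.\tag{10}
$$
*For each $q$, the infimum of $\mathcal M/V$ over these parameters is $c_q$ and the supremum is $1$. The same is true when the parameters are restricted to $p\le r$.*

The hypothesis says that every $\rho_i$ is at most one. By (8), the task is to minimize $\Phi$ over products of $q$ series $A_{\rho,\kappa}$. This is done in three steps.

### 3.1. Reduction to geometric series.

In this subsection $\rho_i$ and $\kappa_i$ are free parameters.

**Lemma 3.2.** *The minimum of $\Phi\big(\prod_{i=1}^qA_{\rho_i,\kappa_i}\big)$ over $(\rho_1,\kappa_1,\dots,\rho_q,\kappa_q)\in[0,1]^{2q}$ is attained at a series of the form $\prod_{i=1}^q(1-\rho_iz)^{-1}$.*

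*Proof.* The product is admissible and depends continuously on the parameters, so a minimizer exists by lower semicontinuity. A factor with $\rho_i=0$ or $\kappa_i=0$ already has the required form. Suppose that at the minimizer $\rho_i>0$ and $\kappa_i>0$ for some $i$.

Let $t$ be the saddle point. Let $Z_0,\dots,Z_q$ be independent, where $Z_0$ is Poisson with mean $nt$ and $Z_l$ has generating function $A_{\rho_l,\kappa_l}(tz)/A_{\rho_l,\kappa_l}(t)$. Their sum $W$ has distribution $(w_j)$. All of these variables are log-concave, since for $l\ge1$ the ratios $\rho_lt/(1+j\kappa_l)$ of consecutive probabilities are nonincreasing. For $j\ge0$ define
$$
f(j)=\mathbb P(Z_i=j)>0,\qquad g(j)=\mathbb P(Z_i=j\mid W=n).
$$

Consider a perturbation that changes only the $i$th factor, and let $u(j)$ be the logarithmic derivative of its $j$th coefficient. Then the right side of (9) is $\sum_ju(j)(g(j)-f(j))$. Replacing $\rho_i$ by $(1-\eta)\rho_i$ gives $u(j)=-j$. Replacing $\kappa_i$ by $\kappa_i-\eta$ gives $u=v$, where
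$$
v(j)=\sum_{l=0}^{j-1}\frac{l}{1+l\kappa_i}.
$$
Both perturbations stay in the cube for small $\eta$. Lemma 2.5 applies to them because the differentiated coefficients are $O(j^2)$ uniformly in $\eta$. Minimality gives
$$
\sum_jj\,(f(j)-g(j))\ge0,\qquad\sum_jv(j)\,(f(j)-g(j))\le0.\tag{11}
$$

These two inequalities are incompatible. The sequence $g(j)/f(j)=\mathbb P(W-Z_i=n-j)/w_n$ is log-concave, is positive for $j\le n$, and vanishes for $j>n$. Since $f$ and $g$ have the same total mass, the set where $g\ge f$ is a nonempty interval $\{a,\dots,b\}$ with $b\le n$.

The increments of $v$ are nonnegative and strictly increasing. Let $L$ be the affine function that agrees with $v$ at $a$ and at $b+1$. Its slope is nonnegative. Furthermore $v\le L$ on $\{a,\dots,b\}$ and $v\ge L$ elsewhere, with strict inequality for $j>b+1$. Hence
$$
\sum_j(v(j)-L(j))(f(j)-g(j))>0.
$$
The first inequality in (11) gives $\sum_jL(j)(f(j)-g(j))\ge0$. Adding the last two relations contradicts the second inequality in (11). ∎

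### 3.2. Reduction to one ratio.

The class is now enlarged by allowing fractional multiplicities. This makes a first order condition strong enough to exclude every ratio strictly between zero and one. For a nonnegative Borel measure $\nu$ on $[0,1]$ of total mass $q$, define the admissible series
$$
A_\nu(z)=\exp\left(-\int\log(1-\rho z)\,d\nu(\rho)\right).
$$
The series of Lemma 3.2 corresponds to $\nu=\sum_i\delta_{\rho_i}$.

**Lemma 3.3.** *The minimum of $\Phi(A_\nu)$ over these measures is attained at a series $(1-z)^{-\alpha}$ with $0\le\alpha\le q$.*

*Proof.* The measures form a weakly compact set and $\nu\mapsto A_\nu$ is continuous, so a minimizer $\nu$ exists. If $A_\nu=1$, take $\alpha=0$. Otherwise let $t$ be the saddle point. The generating function $F(z)=G(tz)/G(t)$ of $(w_j)$ satisfies
$$
\frac{F'(z)}{F(z)}=nt+\sum_{j\ge0}z^j\int(\rho t)^{j+1}\,d\nu(\rho).
$$
By (F1), $(w_j)$ is unimodal, so $\{l:w_l\ge w_n\}$ is an interval containing $n$. Put $d_j=w_{n-j}/w_n-1$ for $j\ge1$. There is then an index $j_0\ge1$ such that $d_j\ge0$ for $j<j_0$ and $d_j<0$ for $j\ge j_0$.

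Let $\nu'$ be another measure of mass $q$. Along the path $(1-\eta)\nu+\eta\nu'$,
$$
\dot G(z)=G(z)\int\sum_{j\ge1}\frac{(\rho z)^j}{j}\,d(\nu'-\nu)(\rho).
$$
Lemma 2.5 and minimality give
$$
\int J\,d(\nu'-\nu)\ge0,\qquad J(\rho)=\sum_{j\ge1}d_j\frac{(\rho t)^j}{j}.
$$
Choosing for $\nu'$ a point mass at a minimizer of $J$ shows that $\nu$ is concentrated on the minimizers of $J$ over $[0,1]$.

By the sign pattern of the $d_j$, the function
$$
\rho^{1-j_0}J'(\rho)=\sum_{j\ge1}d_jt^j\rho^{\,j-j_0}
$$
is strictly decreasing on $(0,1]$. If $J'$ vanishes at an interior point, it is therefore negative to the right of that point. Consequently $J$ has no minimizer in $(0,1)$, and $\nu=\alpha\delta_1+(q-\alpha)\delta_0$ for some $\alpha\in[0,q]$. ∎

### 3.3. The extremal series.

**Lemma 3.4.** *For every $\alpha\ge0$ and $n\ge1$, $\Phi((1-z)^{-\alpha})\ge c_\alpha$. For fixed $\alpha$, the left side tends to $c_\alpha$ as $n\to\infty$.*

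*Proof.* The case $\alpha=0$ is immediate. For $\alpha>0$, let $t$ be the saddle point and put $\beta=t/(1-t)$. Equation (7) gives
$$
\alpha\beta=n(1-t),\qquad\alpha\beta^2=nt.\tag{12}
$$
Let $T$ have the gamma density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, and put $\Lambda=nt+\beta T$. Then
$$
\frac{G(tz)}{G(t)}=e^{nt(z-1)}\big(1-\beta(z-1)\big)^{-\alpha}=\mathbb Ee^{\Lambda(z-1)}.
$$
Hence the coefficient ratio is $\mathbb EP_n(\Lambda)/P_n(n)=\mathbb Ee^{-h(\Lambda)}$, where
$$
h(\lambda)=\lambda-n-n\log\frac\lambda n=\int_n^\lambda\frac{u-n}{u}\,du.
$$
Both $n$ and $\Lambda$ are at least $nt$, and $\Lambda-n=\beta(T-\alpha)$ by (12). Therefore
$$
h(\Lambda)\le\frac{(\Lambda-n)^2}{2nt}=\frac{(T-\alpha)^2}{2\alpha}.
$$
In the resulting expectation the linear terms of the exponent cancel:
$$
\mathbb Ee^{-(T-\alpha)^2/(2\alpha)}=\frac{e^{-\alpha/2}}{\Gamma(\alpha)}\int_0^\infty x^{\alpha-1}e^{-x^2/(2\alpha)}dx=\frac{e^{-\alpha/2}(2\alpha)^{\alpha/2}\,\Gamma(\alpha/2)}{2\,\Gamma(\alpha)}.
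$$
The duplication formula $\Gamma(\alpha/2)/\Gamma(\alpha)=2^{1-\alpha}\sqrt\pi/\Gamma((\alpha+1)/2)$ identifies this number as $c_\alpha$.

By (12), $n(1-t)^2=\alpha t$, so $t\to1$ as $n\to\infty$. Since $\Lambda-n=\sqrt{nt/\alpha}\,(T-\alpha)$, it follows that $h(\Lambda)\to(T-\alpha)^2/(2\alpha)$ for each value of $T$. As $h\ge0$, bounded convergence gives the limit. ∎

**Proof of Theorem 3.1.** The upper bound is Lemma 2.3. By hypothesis, the parameters (2) lie in $[0,1]$. Equation (8) and Lemmas 3.2, 3.3, 3.4 and A.1 give, for some $\alpha\in[0,q]$,
$$
\mathcal M/V\ge\Phi((1-z)^{-\alpha})\ge c_\alpha\ge c_q>1/\sqrt2.
$$

To see that $c_q$ is the infimum, fix $n$ and take $k_1=\dots=k_q=K$, $M=qK+n$ and $p=r$. As $K\to\infty$, $\rho_i=K/(K+1)\to1$ and $\kappa_i\to0$, so $A_1\cdots A_q\to(1-z)^{-q}$. By continuity $\mathcal M/V\to\Phi((1-z)^{-q})$, and this tends to $c_q$ as $n\to\infty$.

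For the supremum, fix $M$ and $k$ and let $p\to0$. Taking $t=1$ in (4) gives $m_q\le\mathcal M\le V\le m_q\prod_iA_i(1)$, and the product tends to one. ∎

## 4. Poisson bound relations.

### 4.1. Comparison with the ratio and product bounds.

Let $B(M,k_i,p_i)=\mathbb P(X_i\ge k_i)$. The product bound [17, 14] is $\mathcal M\le\prod_iB(M,k_i,p_i)$.

**Theorem 4.1.** *If $p\le r$, then $V\le c_q^{-1}(3/4)^q\,U(r,p)<U(r,p)$.*

*Proof.* By (4), $\mathcal M/m_q$ is increasing in each $\rho_i$, and replacing $p$ by $r$ does not decrease any $\rho_i$. Hence $\mathcal M(M,k,p)\le U(r,p)\,\mathcal M(M,k,r)$, as was observed in the proof of (1) in [8].

Doerr [6] showed that a binomial variable with $M$ trials and success probability in $[0.29/M,1)$ strictly exceeds its mean with probability at least $1/4$. Applied with success probability $1-r_i$, this gives $B(M,k_i,r_i)\le3/4$. The product bound then gives $\mathcal M(M,k,r)\le(3/4)^q$, and the first inequality follows from (10). The second holds because $c_1>3/4$, while $c_q>1/\sqrt2>9/16$ for $q\ge2$. ∎

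The gain over both earlier bounds can be exponential. Take $M=2q$, $k_i=1$ and $p_i=1/M$. Then $U=1$, and the product of the exact binomial tails is at least $(1-e^{-1})^q>0.63^q$. Since $\sqrt j\,P_j(j)$ increases with $j$,
$$
V\le V(2M/3)=\frac{P_q(q)}{P_{2q}(2q)}\left(\frac94e^{-2/3}\big(1-e^{-2/3}\big)\right)^q\le\sqrt2\left(\frac9{16}\right)^q.
$$
In the other direction, under the hypothesis of Theorem 3.1, no upper bound for the tail can be as small as $V/\sqrt2$.

The Poisson tails in $V$ have a simple explanation. If $k_i=K$ and $p_i=\lambda/M$ with $0<\lambda\le K$, then $\mathcal M\to Q_K(\lambda)^q$ as $M\to\infty$. Any estimate accurate within a factor independent of $q$ must therefore reproduce $Q_K(\lambda)$ exactly when $q$th roots are taken and $q\to\infty$.

### 4.2. Relative error.

The constant $c_q$ was approached with thresholds at the mean. Farther into the tail, the Poisson bound becomes exact.

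**Theorem 4.2.** *If $\rho_i<1$ for all $i$, then*
$$
1-\frac1n\sum_{i=1}^q\left(\frac{\rho_i}{1-\rho_i}\right)^2\le\frac{\mathcal M}{V}\le1.
$$
*In particular, if $p\le r$ and the total excess $\Delta=|k|-M|p|$ is positive, then $1-qn/\Delta^2\le\mathcal M/V\le1$.*

*Proof.* For $\lambda\ge0$ and $y=(\lambda-n)/n$,
$$
P_n(\lambda)/P_n(n)=\big((1+y)e^{-y}\big)^n\ge1-ny^2.
$$
For $|y|\le1$ this follows from $e^{-y}\ge1-y$ and Bernoulli's inequality, and for $y>1$ the right side is negative.

Apply (5) at the saddle point $t$, where $\mathbb E\Lambda=n$. Each $\Lambda_i$ has a log-concave density, so (F2) gives
$$
\frac{\mathcal M}V\ge1-\frac{\operatorname{Var}\Lambda}{n}\ge1-\frac1n\sum_i\mu_i^2,\qquad\mu_i=\mathbb E\Lambda_i.
$$
The number $\mu_i$ is also the mean of the distribution $f$ with generating function $A_i(tz)/A_i(t)$. Since $f(j+1)\le\rho_if(j)$,
$$
\mu_i=\sum_{j\ge0}(j+1)f(j+1)\le\rho_i(\mu_i+1).
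$$
This proves the first statement. For the second, (3) reads $\rho_i<n/(n+\Delta)$. ∎

Thus $\mathcal M/V\to1$ along any sequence with $p\le r$ and $\Delta/\sqrt{qn}\to\infty$. The number of cells may grow, and individual thresholds may equal their means.

### 4.3. An elementary formula.

If a constant factor per cell is acceptable, both the minimization and the Poisson tails can be removed.

**Theorem 4.3.** *Under the hypothesis of Theorem 3.1, let $\delta=\min\{1,\sqrt{q/n}\}$ and $D_i=1-\rho_i+(k_i+1)^{-1/2}+\delta$. Then*
$$
\frac1{\sqrt2}\,\frac{m_q}{D_1\cdots D_q}\le\mathcal M\le8^q\,\frac{m_q}{D_1\cdots D_q}.
$$

*Proof.* By (4), $V/m_q$ is the minimum over $0<t<1$ of $e^{n\ell(t)}\prod_iA_i(t)$, where $\ell(t)=t-1-\log t$. On this interval,
$$
(1-t)^2/2\le\ell(t)\le(1-t)^2/(2t).
$$

For the upper bound take $t=1-\delta/2$. Then $n\ell(t)\le q/4$ and $1-\rho_it\ge(1-\rho_i+\delta)/2$. Lemma A.2 gives $D_iA_i(t)\le2+4=6$, and $6e^{1/4}<8$.

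For the lower bound let $t\in(0,1)$ and $u=(1-t)/\delta$. Since $1-\rho_it\le1-\rho_i+u\delta$, Lemma A.2 gives $D_iA_i(t)\ge1/\max\{1,u\}$. If $u>1$, then $\delta<1$ and $n\ell(t)\ge qu^2/2\ge q\log u$. In all cases $e^{n\ell(t)}\prod_iD_iA_i(t)\ge1$. Both bounds now follow from (10). ∎

By Stirling's formula, $m_q=U(r,p)\,e^{-\xi}\sqrt{M/n}\,\prod_i(2\pi k_i)^{-1/2}$ with $0\le\xi\le(q+1)/12$. The factor missing from (1) is therefore
$$
\sqrt{M/n}\;\prod_{i=1}^q\big(\sqrt{k_i}\,D_i\big)^{-1},
$$
up to a factor between $C^{-q}$ and $C^q$, where $C$ is an absolute constant.

### 4.4. Thresholds below the mean.

The inequality $\mathcal M\le V$ needs no hypothesis on the $\rho_i$, but the proof of the lower bound does. Without that hypothesis, a two sided estimate with a larger constant follows by combining (F3) with the Dirichlet integral of Olkin and Sobel [19].

**Theorem 4.4.** *Assume only the conventions of Section 2.1. The function*
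$$
\phi(s)=s-(M+1)\log s+\sum_{i=1}^q\log Q_{k_i}(sp_i)
$$
*has a unique minimizer $s_*>0$, and $S=M!\,e^{\phi(s_*)}/\sqrt{\phi''(s_*)}$ satisfies $S/\sqrt{12}\le\mathcal M\le S/\sqrt2$.*

*Proof.* By (4) and (6), $\mathcal M=m_q\,\mathbb E(1+\sum_ip_iB_i/p_0)^n$ with independent $B_i$. The substitution $x_i=p_i(1-B_i)$ gives the Dirichlet integral
$$
\mathcal M=M!\int_0^{p_1}\!\!\cdots\int_0^{p_q}\frac{(1-|x|)^n}{n!}\prod_i\frac{x_i^{k_i-1}}{(k_i-1)!}\,dx=M!\,H(1).
$$
Here $H$ is the convolution of $x^n/n!$ on $(0,\infty)$ with the functions $x^{k_i-1}/(k_i-1)!$ on $(0,p_i)$. Its Laplace transform is $e^{\phi(s)-s}$.

Consequently $f_s(x)=H(x)e^{s-sx-\phi(s)}$ is a probability density with mean $1-\phi'(s)$ and variance $\phi''(s)>0$. It is log-concave, being a convolution of log-concave densities. The strictly convex function $\phi$ tends to infinity at both ends of $(0,\infty)$, so $s_*$ exists and is unique. At $s_*$ the mean is one, and (F3) applied to $f_{s_*}(1)=H(1)e^{-\phi(s_*)}$ completes the proof. ∎

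## 5. Examples.

### 5.1. A test model.

Table 1 recomputes the example of [8, Table 1], in which $q=2$, $p_1=p_2=0.2$, $k_1=k_2=K$ and $n=2$. Equation (4) gives the exact tail as
$$
\mathcal M=m_2\left(1+\frac{4}{3(K+1)}+\frac{4}{9(K+1)(K+2)}+\frac{2}{9(K+1)^2}\right).
$$
The listed $t$ is an approximate solution of (7). By Lemma 2.3, every $t>0$ gives a valid upper bound.

| $M$ | $K$ | Exact tail | $t$ | Poisson bound $V(nt/p_0)$ | Ratio bound $U$ |
|---|---|---|---|---|---|
| 10 | 4 | $3.746\times10^{-3}$ | 0.875 | $3.764\times10^{-3}$ | $3.5\times10^{-2}$ |
| 20 | 9 | $9.935\times10^{-7}$ | 0.935 | $9.952\times10^{-7}$ | $1.6\times10^{-5}$ |
| 30 | 14 | $1.841\times10^{-10}$ | 0.956 | $1.843\times10^{-10}$ | $4.0\times10^{-9}$ |
| 40 | 19 | $2.914\times10^{-14}$ | 0.967 | $2.916\times10^{-14}$ | $7.6\times10^{-13}$ |

**Table 1.** The ratio bound is too large by factors of about 9 to 26. The Poisson bound is within one half of one percent.

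### 5.2. The number of false alarms.

In [8], the number of false alarms of $q$ disjoint sets chosen from a collection $R$ is $(M+1)^{q-1}\binom{|R|}{q}\mathcal M$, and $U$ is substituted for $\mathcal M$ in computations. A family with $p<r$ is $\epsilon$-meaningful if this number is less than $\epsilon$. Suppose $V$ is substituted instead. For families with $|r|<1$, Theorems 3.1 and 4.1 have three immediate consequences.

1. A family that is $\epsilon$-meaningful for $U$ is $\epsilon$-meaningful for $V$.
2. A family that is $\epsilon$-meaningful for $V$ is $\epsilon$-meaningful for the exact tail, so control of false alarms is retained.
3. A family that is $(\epsilon/\sqrt2)$-meaningful for the exact tail is $\epsilon$-meaningful for $V$, whatever the value of $q$.

## 6. Conclusions.

Throughout the range of the generalized Hoeffding inequality (1), the multinomial tail is determined within a factor $\sqrt2$ by $q$ Poisson tails and one scalar equation. The bound $V$ is strictly smaller than (1), its worst case accuracy is known exactly for each $q$, and it is asymptotically exact when the total excess is large compared with $\sqrt{qn}$. For thresholds outside the range of Theorem 3.1, the factor $\sqrt6$ of Theorem 4.4 is available. That factor is not claimed to be optimal.

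## Appendix.

**Lemma A.1.** *The function $c_\alpha$ is strictly decreasing on $[0,\infty)$ and tends to $1/\sqrt2$.*

*Proof.* The function is continuous at zero. Let $\psi=\Gamma'/\Gamma$ and $x=\alpha/2>0$. Then
$$
\frac{d}{d\alpha}\log c_\alpha=\frac12\left(\log x-\psi(x+\tfrac12)\right).
$$
Moreover
$$
\psi'(x+\tfrac12)=\sum_{j\ge0}\frac1{(x+j+\frac12)^2}<\sum_{j\ge0}\frac1{(x+j)(x+j+1)}=\frac1x.
$$
Hence $\psi(x+\frac12)-\log x$ is strictly decreasing. It tends to zero at infinity, so it is positive, and $c_\alpha$ is strictly decreasing. The limit follows from $\Gamma(x+\frac12)\sim\sqrt{2\pi}\,x^xe^{-x}$. ∎

**Lemma A.2.** *If $0\le\rho\le1$, $0<\kappa\le1$ and $0<t<1$, then*
$$
\frac1{1-\rho t+\sqrt\kappa}\le A_{\rho,\kappa}(t)\le\min\left\{\frac1{1-\rho t},\frac4{\sqrt\kappa}\right\}.
$$

*Proof.* Let $a_j$ be the terms of the series and $a$ their sum. Then $a_0=1$ and $(1+j\kappa)a_{j+1}=\rho t\,a_j$.

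The first upper bound follows from $a_j\le(\rho t)^j$. For the second, put $N=\lceil\kappa^{-1/2}\rceil$. All terms are at most one, and $a_{N+l}\le(1+N\kappa)^{-l}$. Therefore
$$
a\le N+1+\frac1{N\kappa}\le\frac2{\sqrt\kappa}+2\le\frac4{\sqrt\kappa}.
$$

For the lower bound, sum the recurrence and use $a_{j+l}\le a_ja_l$:
$$
1=(1-\rho t)a+\kappa\sum_{j\ge1}ja_{j+1}=(1-\rho t)a+\kappa\sum_{j,l\ge1}a_{j+l}\le(1-\rho t)a+\kappa a^2.
$$
If $\sqrt\kappa\,a\ge1$, the claim is immediate. Otherwise $\kappa a^2\le\sqrt\kappa\,a$, and the claim follows from the display. ∎

## References

[1] R. R. Bahadur and R. Ranga Rao, *On deviations of the sample mean*, Ann. Math. Statist., 31 (1960), 1015–1027.

[2] R. W. Butler and R. K. Sutton, *Saddlepoint approximation for multivariate cumulative distribution functions and probability computations in sampling theory and outlier testing*, J. Amer. Statist. Assoc., 93 (1998), 596–604.

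[3] X. Chen, *Concentration inequalities for bounded random vectors*, arXiv:1309.0003.

[4] Z. Chen and S. Wang, *High-dimensional ultra-log-concave distributions*, arXiv:2609.23994.

[5] I. Csiszár, *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab., 12 (1984), 768–793.

[6] B. Doerr, *An elementary analysis of the probability that a binomial random variable exceeds its expectation*, Statist. Probab. Lett., 139 (2018), 67–74.

[7] L. Dümbgen, R. J. Samworth and J. A. Wellner, *Bounding distributional errors via density ratios*, Bernoulli, 27 (2021), 818–852.

[8] A. Flenner, G. A. Hewer and C. S. Kenney, *Two dimensional histogram analysis using the Helmholtz principle*, Inverse Probl. Imaging, 2 (2008), 485–525.

[9] M. Fradelizi, *Hyperplane sections of convex bodies in isotropic position*, Beiträge Algebra Geom., 40 (1999), 163–183.

[10] M. Fradelizi and O. Guédon, *The extreme points of subsets of s-concave probabilities and a geometric localization theorem*, Discrete Comput. Geom., 31 (2004), 327–335.

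[11] I. J. Good, *Saddle-point methods for the multinomial distribution*, Ann. Math. Statist., 28 (1957), 861–881.

[12] L. Gurvits, *Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all*, Electron. J. Combin., 15 (2008), R66.

[13] J. Jakimiuk, D. Murawski, P. Nayar and S. Słobodianiuk, *Log-concavity and discrete degrees of freedom*, arXiv:2205.04069.

[14] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Statist., 11 (1983), 286–295.

[15] S. Karlin, F. Proschan and R. E. Barlow, *Moment inequalities of Pólya frequency functions*, Pacific J. Math., 11 (1961), 1023–1033.

[16] B. Levin, *A representation for multinomial cumulative distribution functions*, Ann. Statist., 9 (1981), 1123–1126.

[17] C. L. Mallows, *An inequality involving multinomial probabilities*, Biometrika, 55 (1968), 422–424.

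[18] B. D. McKay, *On Littlewood's estimate for the binomial distribution*, Adv. in Appl. Probab., 21 (1989), 475–478.

[19] I. Olkin and M. Sobel, *Integral expressions for tail probabilities of the multinomial and negative multinomial distributions*, Biometrika, 52 (1965), 167–179.

[20] F. W. Steutel and K. van Harn, *Discrete analogues of self-decomposability and stability*, Ann. Probab., 7 (1979), 893–899.

[21] S. Walzer, *The probability to hit every bin with a linear number of balls*, arXiv:2403.00736.

[22] H. Zhu, Z. Li and M. Hayashi, *Nearly tight universal bounds for the binomial tail probabilities*, arXiv:2211.01688.
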